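# What a Double-layered Bayesian Risk Value Guarantees: Expectile Certificates and a Sharp Coverage Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the risk-sensitive robust Markov decision process (RSRMDP) of Han, He and Liu (2025), an inner risk measure evaluates random costs and an outer risk measure evaluates posterior uncertainty about the transition kernel. Both are applied at every step, whereas the environment is drawn only once. We ask what the resulting value guarantees about the risk in that environment. We answer this for law-invariant coherent risk measures and posteriors that are independent across states, under the continuity assumption of the RSRMDP framework.

First, we determine every law-invariant coherent posterior criterion that the value bounds from above. Unless the outer measure is the worst case, the strongest such criterion, when one exists, is an expectile at an explicit level. In the discounted model none exists unless the inner measure is the expectation. Second, we show that a tolerance $\theta$ restores a guarantee independent of the number of states. The largest outer CVaR level that provides it is $\theta^{\kappa+o(1)}$, and we characterize $\kappa$ by a one-step inequality for the inner measure. For inner $\mathrm{CVaR}_\alpha$ and discount factor $\gamma$, it equals $\max\{1,\ln\alpha/\ln\gamma\}$. The exponent is already attained by Dirichlet posteriors.

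**Keywords**: risk-sensitive reinforcement learning, Bayesian dynamic programming, coherent risk measures, expectiles, posterior coverage, random coding.

## 1 Introduction

A reinforcement learning (RL) agent faces randomness in the environment and uncertainty about which environment it is in. Han, He and Liu (2025) give each its own risk measure. Their motivating example is static: compute the Conditional Value-at-Risk (CVaR) of a loss under each candidate model, then take the CVaR of the result under the posterior. Their sequential model is nested: both layers are applied anew in every Bellman update. Nesting makes dynamic programming possible, but it leaves a question open. *Does the nested value still bound the risk of the policy in the one environment that is actually realized?*

A small example shows the difficulty. Take $\gamma=0.9$, inner measure $\mathrm{CVaR}_{0.5}$ and outer measure $\mathrm{CVaR}_{0.05}$. The state descends a binary tree of depth $7$ by fair coin tosses, at no cost. Each leaf has an unknown transition that costs $1/2$ with posterior probability $0.025$ and $-1/2$ otherwise, independently across leaves. Every leaf has outer risk zero, so the nested value is zero.

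However, $\mathrm{CVaR}_{0.5}$ of two equally likely numbers is their maximum. The realized risk is therefore $0.9^7/2\approx0.24$ as soon as one leaf is bad, which has posterior probability $1-0.975^{128}\approx0.96$. With a risk-neutral inner measure, the realized risk would be positive only if most leaves were bad. The inner measure concentrates on the states where the model happens to be wrong, and the outer measure, which sees one state at a time, does not account for this.

We quantify this interaction in three steps.

1. We classify the static coherent criteria that the nested value bounds (Theorem 1). The answer depends on each layer through a single number, and the best criterion is an expectile.
2. For outer CVaR, we determine the exact exponent at which the level must shrink with the tolerance to give posterior coverage (Theorem 2). The upper bound allows cycles, randomized policies and arbitrary posterior shapes. It does not involve the number of states or actions.
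3. We evaluate the exponent (Proposition 2). It is zero only for the expectation. Up to a term bounded uniformly in $\gamma$, it is the relative entropy radius of the inner risk envelope divided by $\ln(1/\gamma)$.

### 1.1 Literature

Recursive risk measures for MDPs were developed by Ruszczyński (2010). Lin, Ren and Zhou (2022) and Wang and Zhou (2023) nest a posterior risk measure around an expectation. Two risk-averse layers appear in the static model of Qian, Wang and Wen (2019), and in the sequential models of Ma, Chen and Xu (2024) and Han, He and Liu (2025). The latter two works prove convergence as data accumulate in a fixed problem, and Wang and Zhou (2025) prove asymptotic normality for a risk-neutral inner layer. Our results concern a fixed posterior and are uniform over problems.

The closest structural result is due to Benyamine et al. (2026). With a risk-neutral inner layer and a kernel drawn once, they show that a nonconstant monotone law-invariant criterion always *equals* its nested version only if it is the essential supremum or infimum. Theorem 1 solves the corresponding one-sided problem for coherent measures. It also allows a risk-averse inner layer and a static criterion different from the nested one. Iancu, Petrik and Subramanian (2015) compare static and nested risk measures when there is only one layer of uncertainty.

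Posterior coverage is the aim of the percentile criterion (Delage and Mannor, 2010). For a risk-neutral inner layer, Lobo et al. (2023) obtain coverage $1-\delta$ from a quantile Bellman operator at level $\delta/|\mathcal S|$. Song, Wang and Zhou (2026) use level $1-(1-\delta)^{1/|\mathcal S|}$. These guarantees hold at all states simultaneously and need no tolerance, but the level vanishes as $|\mathcal S|$ grows. Theorem 2 removes the dependence on $|\mathcal S|$ for a given initial state and tolerance, and finds the exact exponent for a general inner layer.

Several of our tools are classical. Expectiles were introduced by Newey and Powell (1987), and their coherence is studied by Bellini et al. (2014). Their dual description through ratios of densities goes back to Bernardo and Ledoit (2000), and their connection with mixture-stable acceptance sets to Weber (2006). We also use decoupling by a random subset (de la Peña and Giné, 1999) and random coding with expurgation (Csiszár and Körner, 2011).

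## 2 Preliminaries and Problem Formulation

**Instances.** Fix $\gamma\in(0,1)$. An *instance* consists of finite sets $\mathcal S$ and $\mathcal A$, costs $c(s,a,s')$, a stationary policy $\pi(a|s)$, and a posterior $\chi$ on transition kernels $p$. We require the blocks $p_s=(p(\cdot|s,a))_{a\in\mathcal A}$ to be independent across $s$, as they are for product Dirichlet posteriors. The policy may be chosen using $\chi$, so the greedy and $\epsilon$-greedy policies of Bayesian dynamic programming are covered.

An instance is *$H$-step* if its states form layers $\mathcal S_0,\dots,\mathcal S_H$ with two properties. Transitions from $\mathcal S_l$, $l<H$, almost surely lead to later layers, and states in $\mathcal S_H$ are absorbing with zero cost.

**Inner and Outer Risk Measures.** Every risk measure below is coherent and law invariant on the bounded random variables of an atomless probability space. Such a measure has the representation

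$$\rho(X)=\sup_{\phi\in\Phi_\rho}\int_0^1\phi(u)X^\downarrow(u)\,\mathrm du,\tag{1}$$

where $X^\downarrow$ is the nonincreasing rearrangement of $X$ and $\Phi_\rho$ is a nonempty set of nonincreasing probability densities on $(0,1)$ (Kusuoka, 2001; Jouini, Schachermayer and Touzi, 2006). For $\mathrm{CVaR}_\alpha$ one takes the single density $\alpha^{-1}\mathbf 1_{(0,\alpha)}$.

Let $\rho$ be the inner measure and $\beta$ the outer measure. For a distribution $m$ on a finite set, $\sigma(v,m)$ denotes $\rho(v(X))$ with $X\sim m$, and $\underline\sigma(v,m)=-\sigma(-v,m)$. Define

$$K_+=\sup_{\phi\in\Phi_\rho}\phi(0+),\qquad K_-=\inf_{\phi\in\Phi_\rho}\phi(1-),\qquad \Gamma=K_+/K_-\in[1,\infty].$$

Thus $\Gamma=1$ exactly when $\rho=\mathbb E$. For an event $G$ of probability $u$, put $g(u)=\rho(\mathbf 1_G)$ and $\underline g(u)=-\rho(-\mathbf 1_G)$. It follows from (1) that

$$\mathbb EX\le\rho(X)\le K_+\mathbb EX^+-K_-\mathbb EX^-,\qquad \lim_{u\downarrow0}\frac{g(u)}u=K_+,\qquad \lim_{u\downarrow0}\frac{\underline g(u)}u=K_-.\tag{2}$$

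**Assumption 1.** $K_+<\infty$.

We assume this throughout. It is equivalent to the continuity assumption of Han, He and Liu (2025, Assumption 1). Indeed, a maximal coupling gives $|\sigma(v,m)-\sigma(v,m')|\le K_+\|v\|_\infty\|m-m'\|_1$, and any such Lipschitz bound makes $g(u)/u$ bounded.

**Nested and Realized Values.** The RSRMDP value $V_\chi$ is the fixed point of the $\gamma$-contraction

$$\mathcal J_{\chi,\pi}V(s)=\beta_{p\sim\chi}\Big(\sum_a\pi(a|s)\,\sigma\big(c(s,a,\cdot)+\gamma V,\;p(\cdot|s,a)\big)\Big).$$

The realized value $V_p$ is the fixed point when $\chi$ is the point mass at $p$. We study the random error $Y=V_p-V_\chi$ under $p\sim\chi$. Define

$$Tv(s)=\sum_a\pi(a|s)\,\sigma(v,p(\cdot|s,a)),\qquad \underline Tv=-T(-v),\qquad \xi=\mathcal J_{\delta_p,\pi}V_\chi-V_\chi .$$

The residual $\xi(s)$ depends only on $p_s$, and $\beta(\xi(s))=0$. Subadditivity of $\sigma$ gives

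$$Y\le\xi+\gamma TY,\tag{3}$$

with equality when $\rho=\mathbb E$.

## 3 Static Guarantees for RSRMDP

### 3.1 Expectiles and the Outer Risk Measure

A risk measure $\beta'$ is *certified* on a class of instances if

$$\beta'_{p\sim\chi}\big(V_p(s)\big)\le V_\chi(s)$$

for every instance in the class and every state $s$. The left side is the static double-layered risk.

For $\lambda\in(0,1]$, the expectile $e_\lambda(X)$ is the solution $y$ of $\mathbb E(X-y)^+=\lambda\,\mathbb E(X-y)^-$. It is coherent, it becomes more conservative as $\lambda$ decreases, and $e_1=\mathbb E$. Set

$$\tau=\sup\{\mathbb EX^+/\mathbb EX^-:\ \beta(X)\le0,\ X\neq0\}\in[0,1].$$

We have $\tau=0$ exactly when $\beta$ is the essential supremum. In that case (3) gives $Y\le0$, and every criterion is certified. Otherwise $e_\tau$ is the largest expectile below $\beta$.

**Lemma 1.** *Let $g_\beta(u)=\beta(\mathbf 1_G)$ for an event $G$ of probability $u$. Then*
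$$\tau=\sup_{0<u<1}\frac{u\,(1-g_\beta(u))}{(1-u)\,g_\beta(u)}.$$
*In particular, $\tau=b$ for $\beta=\mathrm{CVaR}_b$.*

### 3.2 Classification of Certified Criteria

**Theorem 1 (Certified criteria).** *Suppose $\beta$ is not the essential supremum. For the class of $H$-step instances, $H\ge2$, put*
$$\lambda=\tau\,\Gamma^{H-1}.$$
*For the class of all instances, put*
$$\lambda=\begin{cases}\tau/(1-\gamma),&\rho=\mathbb E,\\ \infty,&\rho\ne\mathbb E.\end{cases}$$
*In either class, $\beta'$ is certified if and only if $\lambda\le1$ and $\beta'\le e_\lambda$.*

Each additional step of inner risk aversion therefore costs exactly a factor $\Gamma$. For a risk-neutral inner layer, allowing returns to a state costs exactly a factor $(1-\gamma)^{-1}$.

**Corollary 1.** *Under the hypothesis of Theorem 1:*

1. *No $\mathrm{CVaR}_\delta$ with $\delta<1$ is certified in either class.*
2. *The outer measure $\beta$ is itself certified on $H$-step instances if and only if $\rho=\mathbb E$ and $\beta$ is an expectile.*
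3. *For $\beta=\mathrm{CVaR}_b$, the posterior mean is certified on $H$-step instances if and only if $b\,\Gamma^{H-1}\le1$. It is certified on all instances if and only if $\rho=\mathbb E$ and $b\le1-\gamma$.*

Theorem 1 also identifies the best outer measure for a given target. If $\Gamma<\infty$, then $e_\mu$ is certified on $H$-step instances exactly when $\beta\ge e_{\mu\Gamma^{1-H}}$, so this expectile is the least conservative valid choice. For inner $\mathrm{CVaR}_\alpha$ with $\alpha<1$ we have $\Gamma=\infty$, and even the posterior mean fails to be certified at $H=2$. This leads us to allow a tolerance.

## 4 Posterior Coverage

### 4.1 The Coverage Exponent

Let $\beta=\mathrm{CVaR}_b$ with $b\in(0,1]$. The worst-case miscoverage at tolerance $\theta>0$ is

$$\mathrm{Mis}(b,\theta)=\sup\ \mathbb P_{p\sim\chi}\big(V_p(s)>V_\chi(s)+\theta\big),$$

where the supremum is over all instances with $|c|\le1$ and all states $s$.

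For $k>0$ and $t\in[0,1]$, let $C(k,t)\in[1,\infty]$ be the smallest constant such that

$$\mathbb E\big[\sigma(f,m)^{k+t}\big]\le C(k,t)\,\underline\sigma(w,m)^t\quad\text{whenever}\quad \mathbb E\big[f(x)^{k+t}\big]\le w(x)^t\ \text{ for all }x.\tag{4}$$

Here $m$ is any distribution on a finite set, $w>0$ is a deterministic function on that set, and $f\ge0$ is a bounded random function on it. A finite constant in (4) remains valid for $w\ge0$ by continuity, with $0^0=1$.

In our application, $f$ is an adverse model error and $w$ is the safety margin supplied by the outer measure. Inequality (4) measures how far one step of the inner measure can enlarge the former while discounting the latter. Define

$$\kappa=\inf\{k>0:\ \gamma^k\,C(k,t)\le1\text{ for some }t\in[0,1]\}.\tag{5}$$

**Theorem 2 (Sharp coverage exponent).** *Let $k>0$ with $k\ne\kappa$. There is $\theta_0=\theta_0(\rho,\gamma,k)>0$ such that, for all $b\in(0,1]$ and $0<\theta\le\theta_0$,*

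$$\mathrm{Mis}(b,\theta)\le b\,\theta^{-k}\quad\text{if }k>\kappa,\qquad\qquad \mathrm{Mis}(b,\theta)\ge1-\exp(-b\,\theta^{-k})\quad\text{if }k<\kappa.$$

*For any $n_0\ge1$, the lower bound remains true when the supremum is restricted to product Dirichlet posteriors with positive parameters and total mass at least $n_0$ in each row. In that case $\theta_0$ also depends on $n_0$.*

**Corollary 2 (Critical outer level).** *Fix $\delta\in(0,1)$ and let $b^*(\theta)=\sup\{b\in(0,1]:\mathrm{Mis}(b,\theta)\le\delta\}$. Then $b^*(\theta)=\theta^{\kappa+o(1)}$ as $\theta\downarrow0$.*

The upper bound comes from the following estimate, in which the tolerance is measured against the one-step posterior uncertainty. Theorem 2 shows that the exponent is optimal. We make no such claim for the logarithmic factor.

**Proposition 1.** *Suppose $\gamma^kC(k,t)\le1$, and suppose each $\xi(s)$ takes values in an interval of length $R>0$. Let $n\ge1$ be an integer with $\gamma^nR/(1-\gamma)\le\theta/2$. Then, for every state $s_0$,*
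$$\mathbb P\big(V_p(s_0)>V_\chi(s_0)+\theta\big)\le(2en^3)^{k+2}\;b\,(2R/\theta)^k.$$

### 4.2 Evaluation of the Exponent

Define the relative entropy radius and the $L^r$ norm of the inner measure by

$$D_\rho=\sup_{\phi\in\Phi_\rho}\int_0^1\phi\ln\phi,\qquad \|\rho\|_r=\sup\{\rho(X):X\ge0\text{ bounded},\ \mathbb EX^r\le1\}.$$

**Proposition 2.** *There is a constant $c_\rho$, independent of $\gamma$, such that*
$$\frac{D_\rho}{\ln(1/\gamma)}\le\kappa\le\min\Big\{\frac{D_\rho}{\ln(1/\gamma)}+c_\rho,\ \frac{\ln\Gamma}{\ln(1/\gamma)}\Big\}.$$
*In particular, $\kappa$ is finite, and $\kappa=0$ if and only if $\rho=\mathbb E$. If $\underline g(\eta)=0$ for some $\eta>0$, then*
$$\kappa=\inf\{k\ge1:\gamma\|\rho\|_k\le1\}.$$

**Example 1 ($\mathrm{CVaR}_\alpha$).** For $\alpha<1$ we have $\underline g(1-\alpha)=0$ and $\|\rho\|_k=\alpha^{-1/k}$. Hence
$$\kappa=\max\{1,\ln\alpha/\ln\gamma\}.$$
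The values $\alpha=0.5$ and $\gamma=0.9$ used in the experiments of Han, He and Liu (2025) give $\kappa\approx6.58$.

**Example 2 (Mean–CVaR).** For $\rho=(1-\epsilon)\mathbb E+\epsilon\,\mathrm{CVaR}_\alpha$ with $\epsilon,\alpha\in(0,1)$, we have $\Gamma=1+\epsilon/((1-\epsilon)\alpha)$. Thus $0<\kappa<1$ for small $\epsilon$. Since $C(k,0)=\infty$ for $k<1$ (Lemma 2), the parameter $t$ cannot be dropped from (5).

## A Proofs

All instances constructed below have one action. The symbols $\top$ and $\bot$ denote absorbing states with zero cost, and unspecified costs are zero. We repeatedly use the fact that $\mathcal J_{\chi,\pi}0=0$ implies $V_\chi=0$, and hence $Y=V_p$.

**Proof of Lemma 1.** The displayed fraction is the ratio $\mathbb EX^+/\mathbb EX^-$ for $X=\mathbf 1_G-g_\beta(u)$. This variable has $\beta(X)=0$, so the fraction is at most $\tau$.

Conversely, let $\beta(X)\le0$ and $\mathbb EX^+>0$. Then $G=\{X>0\}$ has probability $u\in(0,1)$. The variable $X'=\mathbb E[X\mid\mathbf 1_G]$ has the same expected positive and negative parts as $X$. Chebyshev's integral inequality on $(0,u)$ and on $(u,1)$, applied in (1), gives $\beta(X')\le\beta(X)\le0$. Therefore $X'-\beta(X')$ has a ratio at least that of $X$. It is also a positive multiple of $\mathbf 1_G-g_\beta(u)$, which proves the formula.

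For $\mathrm{CVaR}_b$ the fraction equals $(b-u)^+/(1-u)$, whose supremum is $b$. ∎

**Proof of Theorem 1.** For $\mu\in(0,1]$, let
$$\mathcal C_\mu=\{X:\mathbb EX^+\le\mu\,\mathbb EX^-\}=\{X:e_\mu(X)\le0\}.$$
Since $x^+-\mu x^-=\max\{x,\mu x\}$, this is a convex cone that contains every variable dominated by one of its members. It grows with $\mu$, and $\xi(s)\in\mathcal C_\tau$ for all $s$.

*Sufficiency.* Assume $\lambda\le1$. It is enough to show $Y(s)\in\mathcal C_\lambda$.

For an $H$-step instance, put $\lambda_l=\tau\Gamma^{H-1-l}$. We show by backward induction that $Y(s)\in\mathcal C_{\lambda_l}$ for $s\in\mathcal S_l$, $l<H$. Write $P(s,s')=\sum_a\pi(a|s)p(s'|s,a)$. By (2) and (3),

$$Y(s)\le\xi(s)+\gamma\sum_{s'}P(s,s')\big(K_+Y(s')^+-K_-Y(s')^-\big).$$

Only states $s'$ in later nonterminal layers contribute. For these, $Y(s')$ is independent of $p_s$ and lies in $\mathcal C_{\lambda_{l+1}}$. Each summand therefore lies in $\mathcal C_{\Gamma\lambda_{l+1}}=\mathcal C_{\lambda_l}$. So does $\xi(s)$, which completes the induction.

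For the class of all instances, $\lambda\le1$ forces $\rho=\mathbb E$. Then $Y=Z\xi$ with $Z=(I-\gamma P)^{-1}$. The strong Markov property gives $Z(s_0,s)=z_sZ(s,s)$, where $z_s$ is the expected discount factor at the first visit to $s$ from $s_0$. The factor $z_s$ does not depend on $p_s$, and $1\le Z(s,s)\le(1-\gamma)^{-1}$. Hence

$$Y(s_0)\le\sum_sz_s\Big(\frac{\xi(s)^+}{1-\gamma}-\xi(s)^-\Big),$$

and every summand lies in $\mathcal C_{\tau/(1-\gamma)}$.

*Necessity.* We first construct errors of the form $\mathbf 1_GX$. Here $G$ has any prescribed probability $\epsilon\in(0,1/2)$, the variable $X$ is independent of $G$ with $\mathbb EX^+>0$, and the ratio $\mathbb EX^+/\mathbb EX^-$ approaches $\lambda$.

Define a *coin state* as follows. With posterior probability $u$ it moves surely to $\top$, at cost $1-g_\beta(u)$. Otherwise it moves surely to $\bot$, at cost $-g_\beta(u)$. Its nested value is zero. By Lemma 1, we can choose $u$ so that its realized value $X_0$ has a positive ratio arbitrarily close to $\tau$.

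For the $H$-step class, place a chain of $H-1$ states before the coin state. Each moves forward with known probability $\eta$ and otherwise moves to $\bot$. Such a state transforms the next value $y$ into $\gamma(g(\eta)y^+-\underline g(\eta)y^-)$. At the first state, replace $\eta$ by $\eta\mathbf 1_G$. Then $V_\chi=0$, and the error at the first state is $\mathbf 1_GX$ with

$$X=\gamma^{H-1}\big(g(\eta)^{H-1}X_0^+-\underline g(\eta)^{H-1}X_0^-\big).$$

By (2), suitable choices of $u$ and small $\eta$ make the ratio approach $\tau\Gamma^{H-1}$.

For the class of all instances with $\rho=\mathbb E$, replace the coin state's transition to $\top$ by a self-loop with the same cost. Its nested value is still zero, and its realized value is $X_0^+/(1-\gamma)-X_0^-$. Add an initial state that enters it with probability $\mathbf 1_G$ and otherwise moves to $\bot$. The ratio now approaches $\tau/(1-\gamma)$.

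Suppose $\beta'$ is certified, and let $\phi\in\Phi_{\beta'}$. The rearrangement of $\mathbf 1_GX$ is positive only on $(0,\epsilon)$ and negative only on $(1-\epsilon,1)$. Therefore

$$0\ge\beta'(\mathbf 1_GX)\ge\epsilon\big(\phi(\epsilon)\,\mathbb EX^+-\phi(1-\epsilon)\,\mathbb EX^-\big).$$

For small $\epsilon$ we have $\phi(\epsilon)>0$, so $\lambda\le\phi(1-\epsilon)/\phi(\epsilon)\le1$. Letting $\epsilon\downarrow0$ gives $\lambda\phi(0+)\le\phi(1-)$. For every $X'\in\mathcal C_\lambda$ it follows that

$$\int_0^1\phi\,(X')^\downarrow\le\phi(0+)\,\mathbb E(X')^+-\phi(1-)\,\mathbb E(X')^-\le0.$$

Thus $\beta'\le0$ on $\mathcal C_\lambda$, which means $\beta'\le e_\lambda$.

Finally, if $\rho\ne\mathbb E$, then $\tau\Gamma^{H-1}>1$ for large $H$. Nothing is certified on those $H$-step instances, so nothing is certified on all instances. ∎

**Proof of Corollary 1.** (1) If $\mathbb P(G)=\delta<1$, then $\mathrm{CVaR}_\delta(\mathbf 1_G)=1>e_\lambda(\mathbf 1_G)$ for every $\lambda\in(0,1]$.

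(2) If $\beta$ is certified, then $e_\tau\le\beta\le e_\lambda\le e_\tau$. Hence $\beta=e_\tau$ and $\lambda=\tau$, so $\Gamma=1$. The converse follows from Theorem 1, since $\tau=\mu$ for $\beta=e_\mu$.

(3) We have $\mathbb E\le e_\lambda$ whenever $\lambda\le1$, and $\tau=b$ by Lemma 1. ∎

**Lemma 2.** *Let $r=k+t$. If $r<1$, then $C(k,t)=\infty$. If $r\ge1$, then $C(k,t)\ge\|\rho\|_r^r$, with equality when $t=0$.*

**Proof.** Let $m$ be uniform on $n$ points and let $w=1$. Let $f$ be a uniformly random permutation of a vector $v\ge0$ with $n^{-1}\sum_xv(x)^r\le1$. Then (4) gives $C(k,t)\ge\sigma(v,m)^r$.

For $v=(n^{1/r},0,\dots,0)$, this is at least $n^{1-r}$, which proves the first claim. For $r\ge1$, approximate the rearrangement of any bounded $X\ge0$ from below by step functions on equal intervals. This gives $C(k,t)\ge\|\rho\|_r^r$. When $t=0$, the reverse inequality follows by taking expectations in $\sigma(f,m)^r\le\|\rho\|_r^r\sum_xm(x)f(x)^r$. ∎

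**Proof of Proposition 1.** Rescale the costs so that $R=1$. Write $C=C(k,t)$ and $r=k+t$. Since $C$ is finite, Lemma 2 gives $r\ge1$.

*Step 1: excess and margin.* By Rockafellar and Uryasev (2002),
$$0=\mathrm{CVaR}_b(\xi(s))=\min_y\{y+b^{-1}\mathbb E(\xi(s)-y)^+\}.$$
Choose a minimizer $-d(s)$ between the essential infimum and supremum of $\xi(s)$. This interval also contains $0$. Put $h(s)=(\xi(s)+d(s))^+$. Then $d$ is deterministic, and

$$0\le h,d\le1,\qquad \mathbb Eh(s)=b\,d(s),\qquad \xi\le h-d.$$

Since $\xi\le1$, (3) gives $Y\le(1-\gamma)^{-1}$. Iterating (3) $n$ times and using the sublinearity of $T$, we obtain

$$Y(s_0)\le A-N+\frac\theta2,\qquad A=\sum_{j<n}\gamma^jT^jh(s_0),\quad N=\sum_{j<n}\gamma^j\underline T^{\,j}d(s_0).\tag{6}$$

*Step 2: decoupling.* The same rows of $p$ determine both $h$ and $T$. To separate these roles, let $L\subset\mathcal S$ contain each state independently with probability $1/n$, independently of $p$. Define

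$$f_0=\mathbf 1_Lh,\quad f_{i+1}=\mathbf 1_{L^c}Tf_i,\qquad w_0=\mathbf 1_Ld,\quad w_{i+1}=\mathbf 1_{L^c}\underline Tw_i.$$

Put $A_i=\gamma^if_i(s_0)$ and $N_i=\gamma^iw_i(s_0)$ for $i<n$. Monotonicity gives $\sum_iA_i\le A$ and $0\le N_i\le N$. We claim that, for each fixed $p$,

$$A\le en^2\;\mathbb E_L\sum_{i<n}A_i.\tag{7}$$

Fix $j<n$. Each coordinate of $T$ is a coherent functional on $\mathbb R^{\mathcal S}$, and hence a maximum of expectations. We can therefore choose stochastic matrices $Q_1,\dots,Q_j$ such that $Q_lv\le Tv$ for all $v$ and $Q_1\cdots Q_jh=T^jh$. Let $S_0=s_0,S_1,\dots,S_j$ be the corresponding Markov chain.

Given its path, let $i$ be the first index with $S_i=S_j$. The probability over $L$ that $S_i\in L$ and $S_0,\dots,S_{i-1}\notin L$ is at least $n^{-1}(1-1/n)^{n-1}\ge1/(en)$. Consequently,

$$T^jh(s_0)\le en\sum_{i\le j}\mathbb E_L\mathbb E_Q\big[h(S_i);\,S_i\in L,\ S_0,\dots,S_{i-1}\notin L\big]\le en\sum_{i\le j}\mathbb E_Lf_i(s_0).$$

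Multiplying by $\gamma^j\le\gamma^i$ and summing over $j$ proves (7).

Now fix $p$ with $Y(s_0)>\theta$, so that $A>N+\theta/2$ by (6). Since $0\le\sum_iA_i\le A$, inequality (7) shows that $\sum_iA_i\ge A/(2en^2)$ with probability at least $1/(2en^2)$ over $L$. On this event some $A_i$ is at least $A/(2en^3)$. Integrating over $p$ gives

$$\mathbb P(Y(s_0)>\theta)\le2en^2\sum_{i<n}\mathbb P\Big(A_i\ge\frac{N_i+\theta/2}{2en^3}\Big).\tag{8}$$

*Step 3: moments.* Let $\mathbb E'$ denote expectation conditional on $L$ and $(p_s)_{s\notin L}$. Under this conditioning, the functions $w_i$ and the operator $\mathbf 1_{L^c}T$ are deterministic, while the rows in $L$ keep their original laws. We claim that

$$\mathbb E'f_i(s)^r\le b\,C^i\,w_i(s)^t\quad\text{for all }s.\tag{9}$$

For $i=0$, we have $\mathbb E'f_0(s)^r\le\mathbb E'f_0(s)=b\,w_0(s)\le b\,w_0(s)^t$. Assume (9) for $i$. For $s\in L$ we have $f_{i+1}(s)=0$. For $s\notin L$, we use the convexity of $x^r$, then (4), then the concavity of $x^t$:

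$$\mathbb E'f_{i+1}(s)^r\le\sum_a\pi(a|s)\,\mathbb E'\sigma(f_i,p(\cdot|s,a))^r\le bC^{i+1}\sum_a\pi(a|s)\,\underline\sigma(w_i,p(\cdot|s,a))^t\le bC^{i+1}w_{i+1}(s)^t.$$

This proves (9). Hence $\mathbb E'A_i^r\le b(\gamma^kC)^iN_i^t\le bN_i^t$. By Markov's inequality, the conditional probability of the $i$-th event in (8) is at most

$$(2en^3)^r\,\frac{b\,N_i^t}{(N_i+\theta/2)^{k+t}}\le(2en^3)^r\,b\,(2/\theta)^k.$$

Summing over $i$ and using $r+1\le k+2$ completes the proof. ∎

**Selectors.** For the lower bound, we turn a violation of the inequality in (5) into a network that amplifies a single bad leaf.

A *selector* is a finite acyclic network with known transition probabilities and zero costs. It has a root and $M\ge1$ output states distinct from the root, and every path from the root ends at an output or at $\bot$. Assign values $y\in\mathbb R^M$ to the outputs and $0$ to $\bot$. The recursion $V(s)=\gamma\sigma(V,p(\cdot|s))$ then gives a root value $\Psi(y)$. The map $\Psi$ is monotone and sublinear, and $\Psi(\mathbf 1)\le\gamma$.

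The selector has *type* $(M,\mu,\nu)$, with $\mu,\nu\in(0,1)$, if

$$\Psi(\mathbf e_i)\ge\mu\ \text{ for every unit vector }\mathbf e_i,\qquad \Psi(-\mathbf 1)\ge-\nu.$$

To *compose* two selectors, attach a copy of the second at each output of the first. By monotonicity and homogeneity, types multiply coordinatewise under composition.

**Lemma 3.** *If $\gamma^kC(k,t)>1$, some selector has a type satisfying $M\mu^{k+t}\nu^{-t}>1$.*

**Proof.** Put $r=k+t$. Choose $(m,w,f)$ admissible in (4), on a finite set $\mathcal X$, such that
$$\Lambda:=\frac{\mathbb E\,\sigma(f,m)^r}{\underline\sigma(w,m)^t}>\gamma^{-k}.$$
We may assume $m>0$. By rounding $f$ down to a fine grid, we may also assume that it takes finitely many values.

*Step 1: products.* Consider the tree with leaves $\mathcal X^n$ and transition law $m$ at every internal node. Let $\sigma_n$ be the undiscounted nested risk on this tree, and let $\underline\sigma_n(v)=-\sigma_n(-v)$. For independent copies $f_1,\dots,f_n$ of $f$, put $F(x)=\prod_if_i(x_i)$ and $W(x)=\prod_iw(x_i)$. By positive homogeneity, both $\sigma_n$ and $\underline\sigma_n$ factorize over such products. Therefore

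$$\mathbb EF(x)^r\le W(x)^t,\qquad \mathbb E\,\sigma_n(F)^r=\Lambda^n\,\underline\sigma_n(W)^t.$$

*Step 2: level sets.* Write $x_n\succeq y_n$ if $x_n\ge n^{-c_1}y_n$ for some constant $c_1$ and all large $n$. The pairs $(F(x),W(x))$ range over a deterministic set whose size is polynomial in $n$. Decompose $F$ according to these pairs. By subadditivity, there is a deterministic pair $(F_0,W_0)$ with $F_0>0$ for which the random set $B=\{x:F(x)=F_0,\ W(x)=W_0\}$ satisfies

$$F_0^r\;\mathbb E\,\sigma_n(\mathbf 1_B)^r\succeq\Lambda^n\,\underline\sigma_n(W)^t.$$

Put $\epsilon=W_0^t/F_0^r$ and $\nu_0=\min\{1,\underline\sigma_n(W)/W_0\}>0$. Markov's inequality and monotonicity give

$$\mathbb P(x\in B)\le\epsilon\ \text{ for all }x,\qquad \underline\sigma_n(\mathbf 1_{\{W=W_0\}})\le\nu_0.$$

The nonzero values of $\sigma_n(\mathbf 1_B)$ lie in $[(\min m)^n,1]$, which is covered by $O(n)$ dyadic intervals. Hence there is $\mu_0\in(0,1]$ such that the event $G=\{\mu_0\le\sigma_n(\mathbf 1_B)\le2\mu_0\}$ has probability $z$ with

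$$z\,\mu_0^r\succeq\Lambda^n\,\epsilon\,\nu_0^t.\tag{10}$$

*Step 3: disjoint outputs.* Let $M_0=\lceil z/(2\epsilon)\rceil$. Draw $B_1,\dots,B_{M_0}$ independently from the law of $B$ given $G$, and put $B_i'=B_i\setminus\bigcup_{j\ne i}B_j$.

Each point belongs to a given $B_j$ with probability at most $\epsilon/z$, and $(M_0-1)\epsilon/z\le1/2$. Thus $\mathbb E[\mathbf 1_{B_i'}\mid B_i]\ge\frac12\mathbf 1_{B_i}$. By Jensen's inequality, $\mathbb E\,\sigma_n(\mathbf 1_{B_i'})\ge\mu_0/2$. Since also $\sigma_n(\mathbf 1_{B_i'})\le2\mu_0$, the inequality $\sigma_n(\mathbf 1_{B_i'})\ge\mu_0/4$ holds with probability at least $1/8$.

Fix a realization in which it holds for $M\ge M_0/8$ indices. For each such index, merge the leaves in $B_i'$ into one output, and merge all remaining leaves into $\bot$. By law invariance, merging leaves that carry equal values does not change the recursion. The sets $B_i'$ are disjoint subsets of $\{W=W_0\}$, so this selector has type $(M,\mu,\nu)=(M,\gamma^n\mu_0/4,\gamma^n\nu_0)$. By (10),

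$$M\mu^r\nu^{-t}\ge\frac{z}{16\,\epsilon}\,4^{-r}\gamma^{nk}\mu_0^r\nu_0^{-t}\succeq(\gamma^k\Lambda)^n.$$

Since $\gamma^k\Lambda>1$, the left side exceeds $1$ for large $n$. ∎

**Lemma 4.** *If $0<k<\kappa$, some selector has a type satisfying $\mu\le\nu$ and $M\mu^{k+1}/\nu>1$.*

**Proof.** To each type, associate the point
$$(z_1,z_2)=\big(\ln(M\mu^k),\ \ln(M\mu^{k+1}/\nu)\big).$$
These points add under composition. By (5) and Lemma 3, for every $t\in[0,1]$ some point satisfies $(1-t)z_1+tz_2>0$.

Their convex hull must meet the open positive quadrant. Otherwise a separating line would give a nonzero nonnegative linear functional that is nonpositive on every point, contrary to the previous sentence. Since the quadrant is open, it contains a rational convex combination of the points, and hence a nonnegative integer combination.

The corresponding composition has $M\mu^k>1$ and $M\mu^{k+1}/\nu>1$. Replacing $\nu$ by $\max\{\mu,\nu\}$ gives a valid type with both required properties. ∎

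**Proof of Theorem 2.** *Upper bound.* Let $k>\kappa$. Choose $k'\in(0,k)$ and $t$ with $\gamma^{k'}C(k',t)\le1$. Since $|c+\gamma V_\chi|\le(1-\gamma)^{-1}$, Proposition 1 applies with $R=2/(1-\gamma)$ and $n=O(\ln(1/\theta))$. Its bound is at most $b\,\theta^{-k}$ for all sufficiently small $\theta$, uniformly in $b$.

*Lower bound.* Let $k<\kappa$ and take the selector of Lemma 4. Let $j$ be the largest integer with $\mu^j\ge2\theta$, so that $j\ge1$ for small $\theta$. Compose $j$ copies of the selector, and put

$$d=\frac{\nu}{8j}\Big(\frac\mu\nu\Big)^j\le\frac18,\qquad u=\frac{bd}{K_+}.$$

Each of the $M^j$ outputs moves to $\top$ with its own independent probability $U\sim\mathrm{Beta}(n_0u,n_0(1-u))$, and otherwise moves to $\bot$. The respective costs are $1-d'$ and $-d'$, where

$$d'=\mathrm{CVaR}_b(g(U))\le b^{-1}\mathbb Eg(U)\le K_+u/b=d.$$

Then $|c|\le1$ and $V_\chi=0$. The realized value of an output is $g(U)-d'$, which is always at least $-d$.

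Call an output *bad* if $U\ge7/8$. A bad output has value at least $3/4$, because $g(U)\ge U$. The ratio $\mathbb P(U\ge7/8)/u$ is positive and continuous for $u\in(0,1/8]$. As $u\downarrow0$, it tends to $n_0\int_{7/8}^1x^{-1}(1-x)^{n_0-1}\mathrm dx>0$. Hence each output is bad with probability at least $c_0u$, for some $c_0=c_0(n_0)>0$.

Give the outputs height $0$, and give the successive selector roots above them heights $1,\dots,j$. Every value at height $i$ is at least $-d\nu^i$. Since $\mu\le\nu$, we have $d\nu^i\le\mu^{i+1}/(8j)$ for $i<j$. Sublinearity also gives
$$\Psi(y\,\mathbf e_l-y'\mathbf 1)\ge\mu y-y'\qquad\text{for }y,y'\ge0.$$
By induction, the ancestor of a bad output at height $i$ has value at least $\mu^i(3/4-i/(8j))$. A single bad output therefore makes the root value at least $5\mu^j/8>\theta$.

The probability that some output is bad is at least $1-\exp(-c_0uM^j)$. Moreover,

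$$c_0uM^j=b\cdot\frac{c_0\nu}{8jK_+}\Big(\frac{M\mu^{k+1}}{\nu}\Big)^j\mu^{-jk}.$$

We have $\mu^{-j}>\mu/(2\theta)$ and $M\mu^{k+1}/\nu>1$. This expression is therefore at least $b\,\theta^{-k}$ for all sufficiently small $\theta$, uniformly in $b$.

*Dirichlet posteriors.* Replace every known row $m$, including those of $\top$ and $\bot$, by $\mathrm{Dirichlet}(\ell m+\mathbf 1)$. At each output, add $1/\ell$ to the parameter of every state. For large $\ell$, the resulting posterior $\chi_\ell$ has positive parameters and total mass at least $n_0$ in every row, and $\chi_\ell\to\chi$ weakly.

By Assumption 1, $\sigma$ and $V_p$ are continuous in $p$. Since CVaR is continuous under weak convergence of uniformly bounded variables,

$$\|V_{\chi_\ell}\|_\infty\le(1-\gamma)^{-1}\|\mathcal J_{\chi_\ell,\pi}0\|_\infty\to0.$$

The root error under $\chi_\ell$ thus converges in distribution to the root error under $\chi$. The portmanteau theorem, applied to $(\theta,\infty)$, gives the same lower bound for the restricted supremum. ∎

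**Proof of Corollary 2.** For $k>\kappa$ and small $\theta$, Theorem 2 gives $b^*(\theta)\ge\delta\theta^k$. For $0<k<\kappa$, it gives $b^*(\theta)\le\theta^k\ln(1/(1-\delta))$. When $\kappa=0$, use $b^*(\theta)\le1$ in place of the second bound. Let $k\to\kappa$. ∎

**Proof of Proposition 2.** Put $\ell=\ln(1/\gamma)$. For $r>1$ and $x=1/(r-1)$, Hölder's inequality in (1), with equality for $X^\downarrow\propto\phi^x$, gives

$$\|\rho\|_r^r=\sup_{\phi\in\Phi_\rho}\Big(\int_0^1\phi^{1+x}\Big)^{1/x}.\tag{11}$$

By Jensen's inequality under the density $\phi$, this is at least $e^{D_\rho}$. Also $\|\rho\|_1=K_+\ge e^{D_\rho}$. Lemma 2 now gives $C(k,t)\ge e^{D_\rho}$ for all $k$ and $t$. Hence $\kappa\ge D_\rho/\ell$.

For $r\ge1$, Jensen's inequality in (1) and the bounds in (2) give

$$\sigma(f,m)^r\le K_+\sum_xm(x)f(x)^r,\qquad \underline\sigma(w,m)\ge K_-\sum_xm(x)w(x).$$

Thus $C(k,1)\le\Gamma$ for every $k>0$, and $\kappa\le(\ln\Gamma)/\ell$. In particular, $\kappa=0$ for $\rho=\mathbb E$.

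Suppose $\rho\ne\mathbb E$, so that $D_\rho>0$. For $0<x\le1$, Taylor's formula and $\phi\le K_+$ give

$$\int\phi^{1+x}\le1+x\int\phi\ln\phi+c_2x^2,\qquad c_2=\tfrac12\sup_{0<y\le K_+}\max\{y,y^2\}\ln^2y.$$

By (11) and Lemma 2, $\ln C(k,0)\le D_\rho+c_2/(k-1)$ for $k\ge2$. Take $k=D_\rho/\ell+2+c_2/D_\rho$. Then

$$k\ell\ge D_\rho+\frac{c_2\,\ell}{D_\rho}\ge D_\rho+\frac{c_2}{k-1},$$

so $\gamma^kC(k,0)\le1$. This proves the remaining upper bound with $c_\rho=2+c_2/D_\rho$.

Finally, suppose $\underline g(\eta)=0$. Take a set $G$ with $m(G)=\eta$, and put $f=\mathbf 1_G$ and $w=\mathbf 1_G+\epsilon$. These are admissible in (4), with $\sigma(f,m)\ge\eta$ and $\underline\sigma(w,m)=\epsilon$. Letting $\epsilon\downarrow0$ shows that $C(k,t)=\infty$ for every $t>0$. Only $t=0$ remains in (5), and Lemma 2 gives the stated formula. ∎
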